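# A Homological Helly–Klee Theorem and Nonconvex Semiinfinite Programming

Claude

*Autonomous unpublished manuscript*

Consider a semiinfinite program in $R^n$ with a compact index set, upper semicontinuous data and a Slater-type condition. Without any convexity, it is shown to have the same value as a finite subprogram whenever the strict level sets, at the optimal value, of its subprograms with $m$ constraints have total Betti number at most $b+cm$, where $c<1/n$. The constant $1/n$ is best possible for every $n$. The proof rests on a Helly-type theorem for compactly indexed families of open sets.

## 1. INTRODUCTION

We study the program

$$\text{(P)}\qquad \inf\ f(\mathbf x)\quad\text{s.t.}\quad g(\mathbf x,t)\le 0,\quad t\in T,\qquad \mathbf x\in D,$$

where $D\subset R^n$, $n\ge1$, and $T$ is a compact Hausdorff space. Each finite $\tau\subset T$ defines a subprogram

$$(\text{P}.\tau)\qquad \inf\ f(\mathbf x)\quad\text{s.t.}\quad g(\mathbf x,t)\le 0,\quad t\in \tau,\qquad \mathbf x\in D.$$

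The optimal values are denoted by $v$ and $v(\tau)$.

Ben-Tal, Rosinger and Ben-Israel [3, Theorem 3.1] treated convex programs under semicontinuity assumptions and Slater's condition. They showed that a feasible point is optimal exactly when it is optimal for a subprogram formed from at most $n$ of its active constraints. Their tool was Klee's theorem [11] on infinite families of open convex sets. Levin [12] had earlier applied Helly's theorem to such problems, and Borwein [4] extended the reduction to quasiconvex programs; see also the survey [13]. All these results depend on the convexity of the level sets.

For *finite* families, convexity can be replaced by homological conditions. This was shown by Helly [9], Kalai and Meshulam [10], Colin de Verdière, Ginot and Goaoc [6], and Goaoc *et al.* [7], and under very slowly growing Betti numbers by Avvakumov, Bin and Goaoc [2]. Such theorems bound the number of constraints that matter in a finite program (Amenta [1]). They extend at once to infinite families of compact sets. They do not provide the step for which Klee's theorem is needed in [3], the passage from infinitely many *open* sets to finitely many.

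We determine how much homological complexity this step tolerates. For $A\subset T$ and $\alpha\in[-\infty,+\infty]$ let

$$S(A,\alpha)=\{\mathbf x\in\operatorname{int}D:\ f(\mathbf x)<\alpha,\ \ g(\mathbf x,t)<0\text{ for all }t\in A\}.$$

Assume upper semicontinuity and a Slater-type condition. We prove that $v(\tau)=v$ for some finite $\tau$ if

$$\sum_q\dim H_q(S(\sigma,v))\le b+c|\sigma|\qquad\text{for all finite }\sigma\subset T,$$

where $c<1/n$. For $c=1/n$ the conclusion fails in every dimension. The level sets may be unbounded, and the infimum need not be attained. Convex and quasiconvex programs satisfy the inequality with $b=1$, $c=0$.

Section 2 contains the Helly-type theorem (Theorem 2.1). It shows that a finite subfamily determines the whole homology of the intersection, and in particular whether the intersection is empty.

Section 3 applies this to (P) (Theorem 3.1). Once a finite subprogram is available, the theorems of [6, 7] bound its size when the Betti numbers are bounded. The theorem of [3] is recovered in Corollary 3.2, and Example 3.3 shows that $1/n$ is sharp.

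## 2. CONSEQUENCES OF SLOW HOMOLOGICAL GROWTH

A family $(K_t)_{t\in T}$ of subsets of $R^n$ is called *compactly indexed* if $T$ is compact Hausdorff and $\{(\mathbf x,t):\mathbf x\in K_t\}$ is open in $R^n\times T$. Put $K_A=\bigcap_{t\in A}K_t$, with $K_\varnothing=R^n$. By the tube lemma, $K_A$ is open for closed $A$, and $\{t:C\subset K_t\}$ is open for compact $C\subset R^n$.

Homology is singular and unreduced, with coefficients in a fixed field. Open subsets of $R^n$ have no homology in degrees $\ge n$ [8, Proposition 3.29]. Hence

$$H_q(U,V)=0\qquad\text{for } q>n \text{ and open } V\subset U\subset R^n. \tag{1}$$

In order to treat many levels of an objective at once, fix a nonempty $\Lambda\subset[-\infty,+\infty]$ and an increasing family $(X^\alpha)_{\alpha\in\Lambda}$ of open subsets of $R^n$. By a *module* we mean a persistence module, that is, a family of vector spaces $P^\alpha$, $\alpha\in\Lambda$, with compatible linear maps $P^\alpha\to P^{\alpha'}$ for $\alpha\le\alpha'$. An *element* of $P$ is a vector in one of the $P^\alpha$. Elements $y_1,\dots,y_m$ are *independent* if none lies in the submodule generated by the others, and $\operatorname{rank}P$ is the supremum of such $m$.

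For open $V\subset U$ define

$$\mathcal H_q(U,V)=\big(H_q(U\cap X^\alpha,V\cap X^\alpha)\big)_{\alpha\in\Lambda},\qquad \beta(U)=\sum_q\operatorname{rank}\mathcal H_q(U,\varnothing).$$

If $\Lambda=\{\alpha\}$, then modules are vector spaces, rank is dimension, and $\beta(U)$ is the total Betti number of $U\cap X^\alpha$. This case suffices for all our statements about optimal values. In general, a direct sum of $N$ interval modules has rank $N$ (by Lemma 2.2), so that $\beta$ counts the bars of a barcode.

**Theorem 2.1.** *Let $(K_t)_{t\in T}$ be compactly indexed, and assume:*

(G) *There are numbers $b$ and $0\le c<1/n$, and a finite $\tau_0\subset T$, such that $\beta(K_\sigma)\le b+c|\sigma|$ for all finite $\sigma$ with $\tau_0\subset\sigma\subset T$.*

*Then there is a finite $\tau\subset T$ such that, for every closed $A$ with $\tau\subset A\subset T$ and every $\alpha\in\Lambda$, the inclusion*

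$$K_A\cap X^\alpha\subset K_\tau\cap X^\alpha$$

*induces isomorphisms in homology. In particular, if $K_T\cap X^\alpha$ is empty, so is $K_\tau\cap X^\alpha$.*

The proof takes five lemmas. The first is elementary; for the subadditivity of bar counts compare [5].

**Lemma 2.2.** *If $P'\to P\to P''$ is exact, then $\operatorname{rank}P\le\operatorname{rank}P'+\operatorname{rank}P''$.*

*Proof.* Let $y_1,\dots,y_m$ be independent in $P$. Take a minimal subfamily, say $y_1,\dots,y_r$, whose images generate the same submodule of $P''$ as all $m$ images. By minimality these $r$ images are independent, so $r\le\operatorname{rank}P''$.

For $i>r$, subtract from $y_i$ an element of the submodule generated by $y_1,\dots,y_r$ so that the difference maps to zero in $P''$. Lift the difference to an element $y_i'$ of $P'$. If one $y_i'$ lay in the submodule generated by the other $y_l'$, then $y_i$ would lie in the submodule generated by the other $y_l$. Hence $m-r\le\operatorname{rank}P'$. ■

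The letters $\sigma,\tau,\rho$ will always denote finite subsets of $T$. A tuple of points of $T$ also stands for the set of its entries. For $M\in T^j$ and $L\in T^k$, where $j\ge0$ and $k\ge1$, put

$$W_L=\bigcup_{t\in L}K_t,\qquad P_q(\sigma;M,L)=\mathcal H_q(K_\sigma,\ K_\sigma\cap K_M\cap W_L).$$

For $\sigma\subset\sigma'$, inclusion gives a map

$$P_q(\sigma';M,L)\to P_q(\sigma;M,L). \tag{2}$$

Call the triple $(q,j,k)$ *negligible* if for each $\sigma$ there is a single $\sigma'\supset\sigma$ for which (2) is zero for all $M\in T^j$ and $L\in T^k$. Any larger $\sigma'$ then works too.

The next lemma is the only place where (G) is used directly.

**Lemma 2.3.** *Under* (G), *the triple $(q,j,1)$ is negligible if $j+1\le n$ or $q=0$.*

*Proof.* Put $p=j+1$. It suffices to consider $\sigma\supset\tau_0$. For $\sigma'\supset\sigma$, let $E(\sigma')$ be the set of $M\in T^p$ for which

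$$\mathcal H_q(K_{\sigma'},K_{\sigma'\cup M})\to\mathcal H_q(K_\sigma,K_{\sigma\cup M})$$

is nonzero. Suppose that no $E(\sigma')$ is empty. These sets decrease as $\sigma'$ grows, so by compactness their closures have a common point $M_\infty\in T^p$.

We construct tuples $M_i\in T^p$ and singular $q$-chains $y_i$ supported in $K_{M_\infty}$, for $i=1,2,\dots$. Given those with index less than $i$, put

$$\sigma_i=\sigma\cup M_\infty\cup M_1\cup\dots\cup M_{i-1}.$$

The tuples $M$ for which $K_M$ contains the supports of $y_1,\dots,y_{i-1}$ form a neighborhood of $M_\infty$. Choose $M_i\in E(\sigma_i)$ in this neighborhood. Then choose, at some level $\alpha_i\in\Lambda$, a relative cycle $y_i$ of $(K_{\sigma_i},K_{\sigma_i\cup M_i})$ whose class in $\mathcal H_q(K_\sigma,K_{\sigma\cup M_i})$ is nonzero. We obtain

$$\operatorname{supp}y_i\subset K_\sigma\cap K_{M_l}\qquad\text{whenever } l\ne i. \tag{3}$$

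For $l<i$ this holds because $M_l\subset\sigma_i$, and for $l>i$ by the choice of $M_l$.

Let $\rho=\sigma\cup M_1\cup\dots\cup M_m$. For $i\le m$, the chain $\partial y_i$ lies in $K_{\sigma\cup M_i}$, hence in $K_\rho$ by (3). So $y_1,\dots,y_m$ define elements of $\mathcal H_q(K_\sigma,K_\rho)$. By (3), the map from this module to $\mathcal H_q(K_\sigma,K_{\sigma\cup M_l})$ kills every $y_i$ with $i\neq l$, and by construction it does not kill $y_l$. The $m$ elements are therefore independent.

Lemma 2.2, applied to the exact sequence of the pair, now gives

$$m\le\beta(K_\sigma)+\operatorname{rank}\mathcal H_{q-1}(K_\rho,\varnothing).$$

The first term is finite and does not depend on $m$. The second is zero if $q=0$. If $p\le n$, it is at most $b+c|\sigma|+cnm$, where $cn<1$. In both cases a large $m$ gives a contradiction. ■

The Mayer–Vietoris sequence carries this over to unions.

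**Lemma 2.4.** *Under* (G), *the triple $(q,j,k)$ is negligible if $j+k\le n$, and also if $j+k=n+1$ and $q=k-1$.*

*Proof.* We use induction on $k$, the case $k=1$ being Lemma 2.3. Let $k\ge2$ and write $L=(L',t)$. The relative Mayer–Vietoris sequence

$$P_q(\sigma;M,L')\oplus P_q(\sigma;M,t)\to P_q(\sigma;M,L)\xrightarrow{\ \partial\ }P_{q-1}(\sigma;(M,t),L')$$

is exact and commutes with the maps (2). The triples $(q,j,k-1)$, $(q,j,1)$ and $(q-1,j+1,k-1)$ satisfy the hypothesis of the lemma, so they are negligible by induction.

Given $\sigma$, choose $\sigma'\supset\sigma$ that works for the first two triples. Then, starting from $\sigma'$, choose $\sigma''\supset\sigma'$ that works for the third. Let $y$ be an element of $P_q(\sigma'';M,L)$. Its image at $\sigma'$ is killed by $\partial$, so it comes from the direct sum at $\sigma'$. Its image at $\sigma$ is therefore zero. ■

The dimension bound (1) turns the vanishing of maps into the vanishing of modules.

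**Lemma 2.5.** *Under* (G), *there is a finite $\tau$ such that $\mathcal H_q(K_\tau,K_\sigma)=0$ for all $q$ and all finite $\sigma\supset\tau$.*

*Proof.* Write $P_q(\sigma;L)$ when $M$ is the empty tuple. We claim that for $k\ge1$ and $q\ge k-1$ there is a finite $\tau_{q,k}$ such that

$$P_q(\sigma;L)=0\qquad\text{for all }\sigma\supset\tau_{q,k}\text{ and all }L\in T^k. \tag{4}$$

For $q>n$ this follows from (1). We descend on $q$.

Let $k-1\le q\le n$, and put $\rho=\tau_{q+1,k+1}$. For $u\in T$, excision identifies $P_q(\sigma\cup\{u\};L)$ with $\mathcal H_q(K_\sigma\cap(W_L\cup K_u),K_\sigma\cap W_L)$. The sequence of a triple thus gives an exact sequence

$$P_{q+1}(\sigma;(L,u))\to P_q(\sigma\cup\{u\};L)\to P_q(\sigma;L).$$

Its first term vanishes if $\sigma\supset\rho$. Adding one point at a time, we see that

$$P_q(\sigma;L)\to P_q(\rho;L) \tag{5}$$

is injective for all $\sigma\supset\rho$ and all $L$.

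On the other hand, either $k\le n$, or $k=n+1$ and $q=n$. So $(q,0,k)$ is negligible by Lemma 2.4. Hence there is $\tau_{q,k}\supset\rho$ such that (5) is zero for all $\sigma\supset\tau_{q,k}$ and all $L$. An injective zero map has zero domain, which proves (4).

Put $\tau=\tau_{0,1}\cup\dots\cup\tau_{n,1}$. Then $\mathcal H_q(K_\sigma,K_{\sigma\cup\{t\}})=0$ for all $q$, all $\sigma\supset\tau$ and all $t\in T$. The lemma follows by adding points to $\tau$ one at a time. ■

The last lemma passes from finite to closed index sets, by a local-to-global argument in the manner of the Vietoris–Begle theorem.

**Lemma 2.6.** *Let $Y\subset R^n$ be open, and suppose that $H_*(Y,Y\cap K_\sigma)=0$ for every finite $\sigma\subset T$. Then $H_*(Y,Y\cap K_A)=0$ for every closed $A\subset T$.*

*Proof.* For nonempty closed sets $A_1,\dots,A_k\subset T$ put

$$G_q(A_1,\dots,A_k)=H_q\big(Y,\ Y\cap(K_{A_1}\cup\dots\cup K_{A_k})\big).$$

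If all $A_i$ are finite, this group is zero. This follows from the Mayer–Vietoris sequence by induction on $k$, since $K_{A_i}\cap K_{A_k}=K_{A_i\cup A_k}$.

We prove that it is always zero by descending induction on $q$, for all $k$ simultaneously, starting from (1). Let $z\in G_q(A_1,\dots,A_k)$. Call a product $B_1\times\dots\times B_k$ of nonempty closed sets $B_i\subset A_i$ a *null box* if $z$ maps to zero in $G_q(B_1,\dots,B_k)$. A box contained in a null box is null.

(i) *Every point $(t_1,\dots,t_k)$ of $\prod A_i$ has a null box as a neighborhood.* By the finite case, a representative of $z$ differs by a boundary in $Y$ from a chain in $Y\cap\bigcup K_{t_i}$. As the $B_i$ run through the closed neighborhoods of $t_i$ in $A_i$, the open sets $\bigcup K_{B_i}$ form a directed family with union $\bigcup K_{t_i}$. One of them contains the compact support of that chain.

(ii) *If two null boxes differ in only one factor, their union is null.* Let the differing factors be $B'$ and $B''$, and let dots stand for the others. The Mayer–Vietoris sequence

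$$G_{q+1}(B',B'',\dots)\to G_q(B'\cup B'',\dots)\to G_q(B',\dots)\oplus G_q(B'',\dots)$$

is exact, and its first term is zero by the induction hypothesis.

(iii) By (i), finitely many null boxes cover $\prod A_i$. Partition each $A_i$ into finitely many nonempty cells, according to membership in the $i$th factors of these boxes. A product of cells meets one of the boxes, and is then contained in it, together with its closure. So every product of closures of cells is null. Applying (ii) to one coordinate after another shows that $\prod A_i$ is null, that is, $z=0$. ■

*Proof of Theorem* 2.1. Take $\tau$ from Lemma 2.5, and apply Lemma 2.6 to $Y=K_\tau\cap X^\alpha$ for each $\alpha\in\Lambda$. The last assertion follows from the isomorphism in degree zero. ■

For finite families only the Betti numbers of degree less than $n/2$ need to be controlled [7]. Here no degree $q\le n-1$ can be ignored. Indeed, let $T$ be the closed unit ball of $R^{q+1}$, and let $K_t=(\operatorname{int}T\setminus\{t\})\times R^{n-q-1}$. The finite intersections are nonempty and have reduced homology only in degree $q$, but $K_T=\varnothing$.

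## 3. NONCONVEX PROGRAMS AND THEIR EQUIVALENT FINITE SUBPROGRAMS

We return to (P), with $f$ and $g$ real-valued, and make two assumptions.

(A1) The function $f$ is upper semicontinuous on $\operatorname{int}D$, and $g$ is upper semicontinuous on $(\operatorname{int}D)\times T$.

(A2) (Slater-type condition) For every finite $\sigma\subset T$,

$$v(\sigma)=\inf\{f(\mathbf x):\mathbf x\in S(\sigma,+\infty)\}.$$

Given (A1), condition (A2) holds for example if $D$ is open and, in each finite subprogram, every feasible point is a limit of strictly feasible points.

By (A1), Section 2 applies to the sets

$$K_t=\{\mathbf x\in\operatorname{int}D:g(\mathbf x,t)<0\},\qquad X^\alpha=\{\mathbf x\in\operatorname{int}D:f(\mathbf x)<\alpha\},$$

and $S(A,\alpha)=K_A\cap X^\alpha$.

To count constraints we use two published theorems. Let $\mathcal F$ be a finite family of open subsets of $R^n$ with empty intersection, and let $b\ge1$ be an integer.

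(H1) If the intersection of each nonempty subfamily has at most $b$ components, each acyclic over $\mathbb Q$, then at most $b(n+1)$ members of $\mathcal F$ already have empty intersection [6, Theorems 1 and 3].

(H2) If all $\mathbb Z_2$-Betti numbers of these intersections are at most $b$, then the same holds with a number $h(b,n)$, depending only on $b$ and $n$, in place of $b(n+1)$ [7, Theorem 1].

**Theorem 3.1.** *Let* (P) *satisfy* (A1) *and* (A2).

(i) *There is a finite $\tau\subset T$ with $v(\tau)=v$ if and only if, for some $b$, some $0\le c<1/n$ and some finite $\tau_0\subset T$,*

$$\sum_q\dim H_q(S(\sigma,v))\le b+c|\sigma|\qquad\text{for all finite }\sigma\supset\tau_0. \tag{6}$$

*For such a $\tau$, a feasible point of* (P) *is optimal for* (P) *if and only if it is optimal for* $(\mathrm P.\tau)$.

(ii) *If* (G) *holds for a set of levels $\Lambda$ containing $v$, then $\tau$ can be chosen so that, in addition, the inclusion $S(T,\alpha)\subset S(\tau,\alpha)$ induces isomorphisms in homology for all $\alpha\in\Lambda$.*

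(iii) *Let* (P) *be feasible, and consider the sets $S(\sigma,v)$ and $S(\sigma,+\infty)$ for all finite $\sigma$. If each has at most $b$ components, all acyclic over $\mathbb Q$, then $v(\tau)=v$ for some $\tau$ with*

$$|\tau|\le b(n+1)-1.$$

*In particular, $n$ constraints suffice if each of these sets is empty or acyclic. If it is only assumed that their $\mathbb Z_2$-Betti numbers are at most $b$, then $h(b,n)-1$ constraints suffice.*

*Proof.* (i) *If.* Condition (6) is (G) for $\Lambda=\{v\}$. The set $S(T,v)$ is empty by the definition of $v$. By Theorem 2.1, $S(\tau,v)$ is empty for some finite $\tau$. Now (A2) gives $v(\tau)\ge v$, and the reverse inequality always holds.

*Only if.* This direction is immediate: if $v(\tau)=v$, then $S(\sigma,v)$ is empty for all $\sigma\supset\tau$.

When $v(\tau)=v$, a feasible point $\mathbf x^*$ of (P) is optimal for either program exactly when $f(\mathbf x^*)=v$.

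(ii) Take the set $\tau$ given by Theorem 2.1 for $\Lambda$. Since $v\in\Lambda$, the argument in (i) shows that $v(\tau)=v$.

(iii) Under either hypothesis, (6) holds with $c=0$ over the corresponding field. So $S(\rho,v)=\varnothing$ for some finite $\rho$. Apply (H1) or (H2) to the family consisting of $X^v$ and the sets $K_t$, $t\in\rho$.

Since (P) is feasible, $v(\sigma)<+\infty$ for every finite $\sigma$, and so $S(\sigma,+\infty)\neq\varnothing$ by (A2). A subfamily with empty intersection must therefore include $X^v$. The other members of the subfamily given by (H1) or (H2) yield a set $\tau$ of the stated size with $S(\tau,v)=\varnothing$. As in (i), $v(\tau)=v$. ■

The convex case is [3, Theorem 3.1]. Several families of constraints, as considered there, are covered by taking $T$ to be the disjoint union of their index sets.

**Corollary 3.2.** *Let $D$ be convex with nonempty interior, let $f$ and all $g(\cdot,t)$ be convex on $D$, and let $g(\mathbf x,\cdot)$ be upper semicontinuous for each $\mathbf x\in D$. Suppose that some $\hat{\mathbf x}\in D$ satisfies all constraints strictly. Then a feasible $\mathbf x^*$ is optimal for* (P) *if and only if it is optimal for a subprogram with at most $n$ constraints, all active at $\mathbf x^*$.*

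*Proof.* Convex functions are continuous on $\operatorname{int}D$. Let $\mathbf x_0\in\operatorname{int}D$ and $g(\mathbf x_0,t_0)<a$. Choose a simplex in $\operatorname{int}D$, with $\mathbf x_0$ in its interior, at whose vertices $g(\cdot,t_0)<a$. For $t$ near $t_0$ we have $g(\cdot,t)<a$ at the vertices, hence on the simplex. This proves (A1).

Given a finite $\sigma$, move $\hat{\mathbf x}$ slightly toward an interior point of $D$ to obtain $\tilde{\mathbf x}\in S(\sigma,+\infty)$. Let $\mathbf x$ be feasible for $(\mathrm P.\sigma)$ and let $0<\lambda<1$. The point $(1-\lambda)\mathbf x+\lambda\tilde{\mathbf x}$ lies in $S(\sigma,+\infty)$, and its objective value is at most $(1-\lambda)f(\mathbf x)+\lambda f(\tilde{\mathbf x})$. Letting $\lambda\to0$ proves (A2).

All sets $S(\sigma,\alpha)$ are convex. By Theorem 3.1(iii), an optimal $\mathbf x^*$ is optimal for some $(\mathrm P.\tau)$ with $|\tau|\le n$. Suppose that some $\mathbf x\in D$ with $f(\mathbf x)<f(\mathbf x^*)$ satisfied the constraints of $\tau$ that are active at $\mathbf x^*$. Points of the segment $(\mathbf x^*,\mathbf x]$ close to $\mathbf x^*$ would then be feasible for $(\mathrm P.\tau)$ and better than $\mathbf x^*$. So the inactive constraints can be dropped. The converse is clear. ■

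Finally, Theorems 2.1 and 3.1(i) become false if $c=1/n$ is allowed.

**Example 3.3.** *For each $n\ge1$ there is a program in $R^n$ with continuous data, satisfying* (A1) *and* (A2) *and having an optimal solution, such that for every finite $\sigma$*

$$v(\sigma)<v\qquad\text{and}\qquad\sum_q\dim H_q(S(\sigma,v))\le 1+|\sigma|/n.$$

For $n=1$ the construction is an infinite version of [7, Example 4].

*Proof.* Identify $R^n$ with the space of pairs $(s,\mathbf y)$, where $s\in R$, $\mathbf y=(y_i)_{i\in\mathbb Z/n}$ and $\sum_i y_i=0$. For $J\subset\mathbb Z/n$, the inequalities $y_i\le-1$, $i\in J$, are solvable exactly when $J\ne\mathbb Z/n$. In that case every solution is a limit of strict solutions.

Let $T$ be the closure in $[0,1]\times\mathbb Z/n$ of the points $(2^{-j},j\bmod n)$, $j=0,1,2,\dots$. We label these points by $j$. Put

$$D=\{s<2^{-n}\},\qquad f(s,\mathbf y)=-s,$$

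$$g\big((s,\mathbf y),(r,i)\big)=\min\{(s-2^{-n-1/2}r)(r-s),\ y_i+1\}.$$

The constraints with $r=0$ always hold, and they hold strictly if $s\ne0$. Constraint $j$ requires $y_{j\bmod n}\le-1$ when $s$ is interior to

$$I_j=[2^{-j-n-1/2},\,2^{-j}].$$

It holds strictly if and only if $s\notin I_j$ or $y_{j\bmod n}<-1$.

(i) *The values.* Every point with $s\le0$ is feasible. If $s=2^{-u}$ with $u>n$, then $s$ is interior to $I_j$ for $u-n-\frac12<j<u$. These integers $j$ are nonnegative and represent all residues modulo $n$, so no such point is feasible. Thus $v=0$, and this value is attained. For finite $\sigma$, all points with sufficiently small $s>0$ are feasible for $(\mathrm P.\sigma)$, so $v(\sigma)<0$.

(ii) *Condition* (A2). Let $(s,\mathbf y)$ be feasible for $(\mathrm P.\sigma)$. The endpoints of the intervals $I_j$ are all distinct. Hence there are numbers $s'\ne0$ arbitrarily close to $s$ such that, for $j\in\sigma$, we have $s'\in I_j$ only if $s\in\operatorname{int}I_j$. For these $j$ we have $y_{j\bmod n}\le-1$, and an arbitrarily small change of $\mathbf y$ makes all these inequalities strict. So $(s,\mathbf y)$ is a limit of strictly feasible points.

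(iii) *The homology.* The open set $S(\sigma,0)$ has convex fibers over the $s$-axis. A partition of unity gives a continuous section over its projection, and the set deforms linearly onto this section. Its total Betti number therefore equals the number of components of the projection.

For $s=2^{-u}$ with $u>n$, the indices $j$ with $s\in I_j$ form a block of $n$ or $n+1$ consecutive integers. The fiber over $s$ is empty exactly when the members of this block that belong to $\sigma$ represent all residues. This happens exactly when they include $n$ consecutive integers, that is, when

$$j+n-1\le u\le j+n+\tfrac12\qquad\text{for some } j \text{ with } j,\dots,j+n-1\in\sigma.$$

The intervals of $u$ that belong to consecutive values of $j$ overlap. So each maximal run of at least $n$ consecutive integers in $\sigma$ removes a single interval from the projection, and nothing else is removed. There are at most $|\sigma|/n$ such runs. The projection thus has at most $1+|\sigma|/n$ components. ■
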